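# The Exact Relaxation Range of the Symmetric FBF Method for Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The symmetric forward–backward–forward (FBF) method of Gibali and Shehu takes a self-adaptive Tseng step from a reflected point and then relaxes. Its convergence theory keeps the relaxation parameters below $1/2$. We determine how far this bound can be raised in composite convex minimization. Let the inertia be $\theta\in(0,1]$, with $\theta=1$ for the reflection, and let the relaxation parameters tend to $\alpha\in(1/(1+\theta),1]$, where $\alpha\theta<1$. Then the method converges weakly on every solvable problem if and only if the tolerance $\mu$ of its step size rule is at most an explicit number $\mu_*(\alpha,\theta)<1$. For larger $\mu$, we construct a smooth strongly convex function on $\mathbb R^3$, minimized over a line, for which an open set of starting points is attracted to a cycle. In particular, $1/2$ is the best bound for the reflected method that does not depend on $\mu$. With a constant step size $\lambda$ and an $L$-Lipschitz gradient, all of the above $\alpha$ and $\theta$ are admissible when $\lambda L<2/3$. When $13/19<\lambda L<1$, one strongly convex problem in $\mathbb R^4$ rules out all $\alpha$ and $\theta$ near $1$.

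**Keywords:** forward–backward–forward splitting; reflected step; relaxation; sharp threshold; cycles; convex minimization

## 1. Introduction

Let $H$ be a real Hilbert space, let $A:H\to H$ be monotone and $L$-Lipschitz, and let $B:H\to2^H$ be maximal monotone. We study an iteration for the inclusion

$$0\in(A+B)x. \tag{1}$$

Our main interest is the case $A=\nabla f$, $B=\partial\varphi$ with $f$ and $\varphi$ convex, which is the problem

$$\min_{x\in H}F(x):=f(x)+\varphi(x). \tag{2}$$

Write $J^B_\lambda=(I+\lambda B)^{-1}$. The FBF step of Tseng [2] takes a point $w_n$ to the point $u_n$ given by

$$y_n=J^B_{\lambda_n}(w_n-\lambda_nAw_n),\qquad u_n=y_n+\lambda_n(Aw_n-Ay_n). \tag{3}$$

If $L$ is unknown, one can fix a tolerance $\mu\in(0,1)$ and use the rule [3,4]

$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\Big\}, \tag{4}$$

with $\lambda_{n+1}=\lambda_n$ when $Aw_n=Ay_n$. Gibali and Shehu [1] combined (3) and (4) with

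$$w_n=x_n+\theta(x_n-x_{n-1}),\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nu_n. \tag{5}$$

Their symmetric method is the case $\theta=1$, and they also consider $\theta<1$. For every $\mu\in(0,1)$ and positive nondecreasing $\alpha_n$ with $\sup_n\alpha_n<1/2$, they prove weak convergence, and strong convergence if $A$ is strongly monotone ([1], Theorems 1 and 2).

Observe that $\alpha_n=1/(1+\theta)$ gives $w_{n+1}=u_n$, which is Tseng's method itself. The theory of [1] thus stops at the value where the relaxation cancels the reflection. We ask what happens beyond that value.

The closest other convergence result that we know is that of Boţ, Sedlmayer and Vuong [5] for problem (1). They relax towards $w_n$ instead of $x_n$. Without relaxation the two schemes agree, and their condition then forces $\theta<1/3$. Sharp parameter ranges for other extrapolated methods were found recently by Shehu [6] and by Soe, Tam and Vetrivel [7]. Their counterexamples are skew-symmetric operators, which do not arise in (2). Accelerated methods for (2) are well known [8], also with relative errors [9], and adaptive ones are known for smooth problems [10,11]. These are different iterations, and their analyses do not decide the convergence of (3)–(5).

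Our contributions are the following.

1. Let $\alpha_n\to\alpha>1/(1+\theta)$ with $\alpha\theta<1$. We show that (3)–(5) converges on all solvable problems (2) exactly when $\mu\le\mu_*(\alpha,\theta)$, where $\mu_*$ is given by (8) below (Theorems 1 and 2).
2. It follows that the constant $1/2$ in [1] is optimal, even for strongly convex minimization. At the other end of the range, the reflected method with $\alpha_n=n/(n+3)$ attains the rate $O(n^{-2})$ on all solvable problems (2) exactly when $\mu^2\le2/\sqrt3-1$ (Corollary 1).
3. A step size below $1/L$ does not prevent failure. The constant step size at which parameters near $\alpha=\theta=1$ stop being admissible lies between $2/(3L)$ and $13/(19L)$ (Theorems 1 and 3).

Cycles built from roots of unity were used against the heavy-ball method by Goujaud, Taylor and Dieuleveut [12], and prescribing gradients at finitely many points follows [13]. Comparing an iterate with a geometric average of earlier ones is the idea behind the Zames–Falb inequalities in [14]. The weights $s_n$ in our energy are of the kind used by Attouch and Cabot [15].

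### Rotating Orbits and the Threshold

Identify $\mathbb R^2$ with $\mathbb C$, so that $\langle u,w\rangle=\operatorname{Re}(\bar uw)$. Let $\alpha,\theta\in(0,1]$, put $\beta:=\alpha\theta$, and assume $\alpha+\beta>1$. If $\alpha_n=\alpha$ and $x_n=\zeta^n$ with $\zeta=e^{i\omega}$, then (5) gives $w_n=\zeta^nw$ and $u_n=\zeta^nu$, where

$$w=1+\theta-\theta\bar\zeta,\qquad u=\frac{\zeta-1+\alpha}{\alpha}. \tag{6}$$

With $\sigma:=1-\cos\omega$, we have

$$\begin{gathered}|w|^2=1+2\theta(1+\theta)\sigma,\qquad |u|^2=1+\frac{2(1-\alpha)}{\alpha^2}\sigma,\\ \alpha\langle u,w\rangle=\alpha+(2\theta+\beta-1)\sigma-2\theta\sigma^2.\end{gathered} \tag{7}$$

The last polynomial is positive on $[0,1]$ and negative at $2$. Let $t\in(1,2)$ be its unique positive root, and define

$$\mu_*(\alpha,\theta):=\left(\frac{\alpha^2+2(1-\alpha)t}{\alpha^2\big(1+2\theta(1+\theta)t\big)}\right)^{1/2}. \tag{8}$$

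This is the value of $|u|/|w|$ at $\sigma=t$. It is less than $1$, because $\alpha^2\theta(1+\theta)-(1-\alpha)=(\alpha+\beta-1)(1+\beta)>0$.

If also $y_n=0$, then $u_n=\lambda_n(Aw_n-Ay_n)$. Monotonicity of $A$ then requires $\langle u,w\rangle\ge0$, and (4) keeps the step size if $|u|\le\mu|w|$. Both conditions can be met with strict inequality once $\mu>\mu_*$. We will show that the gradient of a convex function can produce such an orbit, and that the method converges when $\mu\le\mu_*$.

Section 2 collects some standard facts, Section 3 contains the results and their proofs, and Section 4 concludes.

## 2. Preliminaries

We write $\iota_C$ and $\Pi_C$ for the indicator function of a closed convex set $C$ and the projection onto it.

**Lemma 1** (Baillon–Haddad; see [16]). *If $f$ is convex and $\nabla f$ is $L$-Lipschitz, then $\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle$ for all $x,y$.*

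**Lemma 2** (Opial [17]). *Let $S\subset H$ be nonempty. If $\|x_n-p\|$ converges for each $p\in S$ and all weak cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

**Lemma 3.** *Let $\psi$ be the maximum of finitely many affine functions on a Euclidean space.*

*(i) The Moreau envelope $x\mapsto\min_{x'}\{\psi(x')+\frac L2\|x-x'\|^2\}$ is convex, and its gradient is bounded and $L$-Lipschitz. If $\psi$ is affine with gradient $v$ near $p$, then the envelope has gradient $v$ near $p+v/L$.*

*(ii) Let $Z$ be a compact set at each point of which one affine piece is strictly the largest. Then some convex $C^\infty$ function with Lipschitz gradient agrees with $\psi$ near $Z$.*

Part (i) follows from the optimality condition for the proximal map [16]. For (ii), convolve $\psi$ with an even smooth probability density of small support.

## 3. Our Results

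**Assumption 1.**

(a) The function $f:H\to\mathbb R$ is convex with $L$-Lipschitz gradient, $\varphi$ is proper, convex and lower semicontinuous, and $F=f+\varphi$ attains its minimum $F_*$.

(b) We have $\theta\in(0,1]$, $\alpha_n\in(0,1]$ and $\alpha_n\to\alpha>1/(1+\theta)$.

No monotonicity of $\{\alpha_n\}$ is assumed. We omit the stopping test of [1], so all sequences are infinite.

---
**Algorithm 1** (The method of [1] for problem (2))

1: Choose $\mu\in(0,1)$, $\lambda_1>0$ and $x_0,x_1\in H$. Put $A=\nabla f$ and $B=\partial\varphi$.

2: For $n=1,2,\dots$, compute $w_n$ by (5), then $y_n$ and $u_n$ by (3), then $x_{n+1}$ by (5) and $\lambda_{n+1}$ by (4).

---

Throughout, we put

$$d_n=w_n-x_n,\quad r_n=w_n-y_n,\quad e_n=u_n-y_n,\quad g_n=r_n-e_n.$$

**Remark 1.**

1. The sequence $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/L\}$. Hence $\mu_n:=\mu\lambda_n/\lambda_{n+1}\to\mu$. If $\lambda_1L\le\mu$, the step size is constant.
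2. By (3), (4) and Lemma 1,
$$g_n\in\lambda_n\partial F(y_n),\qquad\|e_n\|\le\mu_n\|r_n\|,\qquad\|e_n\|^2\le\lambda_1L\langle e_n,r_n\rangle. \tag{9}$$
3. By (5),
$$x_{n+1}=x_n+\alpha_n(d_n-g_n),\qquad d_{n+1}=\alpha_n\theta(d_n-g_n). \tag{10}$$

The convergence proof rests on one quadratic inequality. Given $k>0$, set

$$b_n=\alpha_n(1+\theta-\theta k),\qquad\rho_n=\frac{1-b_n}{k},\qquad\tau=\frac{1-\beta}{\alpha}\in[0,1),\qquad m=\frac{1-\tau}{k}.$$

Let $b$ and $\rho$ be the limits of $b_n$ and $\rho_n$. Note that $\rho=\beta-(\alpha+\beta-1)/k<1$. For $K>0$ and $e,r,\ell\in H$, write $g=r-e$ and $\ell^+=\rho\ell+(1-\rho)r-bg$, and define

$$\Psi(e,r,\ell)=\tfrac12\|g\|^2-(\tau+m)\langle g,r\rangle+m\langle g,\ell\rangle+K\big(\|\ell^+\|^2-\|\ell\|^2\big).$$

**Lemma 4.** *Let Assumption 1 hold, and suppose that $\mu\le\mu_*(\alpha,\theta)$ or $\lambda_1L<2/3$. Then there are $k,K,c>0$, with $k=1$ if $\beta=1$, such that for all large $n$ we have $0\le\rho_n<1$ and*

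$$\Psi(e_n,r_n,\ell)\le-c\big(\|r_n\|^2+\|\ell\|^2\big)\qquad\text{for all }\ell\in H. \tag{11}$$

**Proof.** *The case $\mu\le\mu_*$.* Put $\nu=\alpha/(2t)$ and

$$k=\frac{1}{1+\beta}\Big(\alpha+\beta+\frac{\nu(1-\beta)}{\beta}\Big).$$

Substitution gives

$$(1+\rho)k=1+\frac{\nu(1-\beta)}{\beta},\qquad k\rho=\frac{1-\alpha+\nu(1-\beta)}{1+\beta},\qquad b=\frac{\alpha+\beta-\nu(1-\beta)}{1+\beta}>0. \tag{12}$$

If $\beta<1$, then $0<\rho<1$. If $\beta=1$, then $k=1$ and $\rho_n=1-\alpha_n$. In both cases $0\le\rho_n<1$ for large $n$. Define

$$h=r-\frac{b}{1-\rho}g,\qquad\gamma=\nu+\frac{\rho b}{1-\rho},\qquad R=\frac{m}{2\gamma(1+\rho)},\qquad K=R\,\frac{1+\rho}{1-\rho}.$$

Since $\ell^+=\rho\ell+(1-\rho)h$, we have

$$\frac{1+\rho}{1-\rho}\big(\|\ell^+\|^2-\|\ell\|^2\big)=\|h\|^2-\|(1+\rho)\ell-\rho h\|^2.$$

Completing the square in $\ell$ therefore yields

$$\Psi=Q-R\|v\|^2,\qquad v:=(1+\rho)\ell-\rho h-\gamma g=(1+\rho)\ell-\rho r-\nu g, \tag{13}$$

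where

$$Q=\tfrac12\|g\|^2-(\tau+m)\langle g,r\rangle+R\big(\|h\|^2+2\rho\gamma\langle g,h\rangle+\gamma^2\|g\|^2\big).$$

Thus $Q=q_1\|e\|^2+q_2\langle e,r\rangle+q_3\|r\|^2$, with coefficients that depend only on $\alpha$ and $\theta$. The last bracket in $Q$ is nonnegative, so setting $r=0$ shows that $q_1\ge1/2$.

To find $q_2$ and $q_3$, we evaluate (13) in $\mathbb C$ on the rotating orbits (6). Take

$$r=w,\qquad e=u,\qquad d=w-1=\theta(1-\bar\zeta),\qquad\ell=w-kd.$$

Then $d-g=(\zeta-1)/\alpha$. It follows that $\ell^+=1+b(d-g)=\zeta\ell$, so the last term of $\Psi$ vanishes. The remaining terms give

$$\Psi=\tfrac12|g|^2-\langle g,\tau+d\rangle=\tfrac12\big(|\tau+d-g|^2-|\tau+d|^2\big)=0,$$

because $\tau+\theta=1/\alpha$ implies $\tau+d-g=\zeta(\tau+d)$. By the first identity in (12),

$$v=1-\frac{\nu}{\beta}d+\nu(d-g)=1+\frac{\zeta+\bar\zeta-2}{2t}=1-\frac\sigma t.$$

Hence

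$$q_1|u|^2+q_2\langle u,w\rangle+q_3|w|^2=R(1-\sigma/t)^2\qquad\text{for all }\sigma\in[0,2].$$

Now insert (7). The coefficient of $\sigma^2$ gives $q_2=-\alpha R/(2\theta t^2)<0$, and the value $\sigma=t$ gives $q_3=-q_1\mu_*^2$.

Put $c_0=\min\{q_1,|q_2|/(\lambda_1L)\}>0$. By (9),

$$Q(e_n,r_n)\le\big((q_1-c_0)\mu_n^2-q_1\mu_*^2\big)\|r_n\|^2.$$

The coefficient has a limit that is at most $-c_0\mu_*^2<0$, also when $\mu=\mu_*$. Moreover, (13) gives $\|\ell\|\le\|v\|+3\|r_n\|$ once $\mu_n\le1$. These two estimates prove (11).

*The case $\lambda_1L<2/3$.* Take $k=1$. Then $\rho_n=1-\alpha_n$, $\tau+m=1$, $0<m\le1$ and $\ell^+=(1-\alpha)\ell+\alpha e$. By (9), $\langle g_n,e_n\rangle\ge\kappa\|e_n\|^2$ with $\kappa=1/(\lambda_1L)-1>1/2$. Choose $K$ with $1/2<\alpha K<\kappa$. Convexity of $\|\cdot\|^2$ gives

$$\Psi(e_n,r_n,\ell)\le-\tfrac12\|g_n\|^2+\|g_n\|\|\ell\|-\alpha K\|\ell\|^2-(\kappa-\alpha K)\|e_n\|^2.$$

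The right side is negative definite in $(\|g_n\|,\|\ell\|,\|e_n\|)$, and $r_n=g_n+e_n$. This proves (11). $\square$

**Theorem 1.** *Let Assumption 1 hold, and suppose that $\mu\le\mu_*(\alpha,\theta)$ or $\lambda_1L<2/3$.*

*(a) If $\alpha\theta<1$, then $\{x_n\}$ converges weakly to a minimizer of $F$, and $\sum_n(F(y_n)-F_*)<\infty$. If in addition $F$ is strongly convex, then $\{x_n\}$ converges R-linearly in norm.*

*(b) If $\theta=1$ and $\alpha_n=n/(n+a)$ with $a\ge3$, then $\{x_n\}$ converges weakly to a minimizer of $F$, and $F(y_n)-F_*=O(n^{-2})$.*

**Proof.** Take $k,K,c$ from Lemma 4. Put $s_n=\sum_{i\ge0}\theta^i\alpha_n\cdots\alpha_{n+i}$ in case (a), and $s_n=n/(a-1)$ in case (b). In both cases

$$s_n=\alpha_n(1+\theta s_{n+1}),\qquad1/s_n\to\tau,\qquad s_{n+1}/s_n\to1.$$

Fix $n_0$ such that $s_n\ge1$ and $0\le\rho_n<1$ for $n\ge n_0$. Write $G_n=F(y_n)-F_*$. Starting from $\bar y_{n_0}=y_{n_0}$ and $\phi_{n_0}=G_{n_0}$, define

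$$\bar y_{n+1}=\rho_n\bar y_n+(1-\rho_n)y_n,\qquad\phi_{n+1}=\rho_n\phi_n+(1-\rho_n)G_n.$$

By convexity, $F(\bar y_n)-F_*\le\phi_n$. Next, set

$$z_n=x_n+s_nd_n,\qquad\ell_n=w_n-kd_n-\bar y_n,\qquad m_n=\frac{s_n-1}{k}\ge0.$$

From (10) we get $w_{n+1}-kd_{n+1}=x_n+b_n(d_n-g_n)=w_n-k\rho_nd_n-b_ng_n$, and therefore

$$z_{n+1}=z_n-s_ng_n,\qquad\ell_{n+1}=\rho_n\ell_n+(1-\rho_n)r_n-b_ng_n. \tag{14}$$

Since $kd_n=r_n+y_n-\bar y_n-\ell_n$, we also have

$$z_n=y_n+m_n(y_n-\bar y_n)+(1+m_n)r_n-m_n\ell_n. \tag{15}$$

Let $p$ be a minimizer of $F$, and put $c_n=s_n(1+m_n)/(1-\rho_n)$. The inclusion in (9) gives

$$\begin{aligned}s_n\langle g_n,y_n-p+m_n(y_n-\bar y_n)\rangle&\ge\lambda_ns_n\big(G_n+m_n(G_n-\phi_n)\big)\\&=\lambda_n\big(c_n\phi_{n+1}-(c_n-s_n)\phi_n\big).\end{aligned} \tag{16}$$

Consider the energy

$$E_n(p)=\tfrac12\|z_n-p\|^2+\lambda_{n-1}c_{n-1}\phi_n+Ks_n^2\|\ell_n\|^2.$$

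By (14)–(16) and $\lambda_n\le\lambda_{n-1}$,

$$E_{n+1}(p)-E_n(p)\le-\lambda_n\delta_n\phi_n+s_n^2\Psi_n,\qquad\delta_n:=s_n+c_{n-1}-c_n,$$

where

$$\Psi_n=\tfrac12\|g_n\|^2-\frac{1+m_n}{s_n}\langle g_n,r_n\rangle+\frac{m_n}{s_n}\langle g_n,\ell_n\rangle+K\Big(\frac{s_{n+1}^2}{s_n^2}\|\ell_{n+1}\|^2-\|\ell_n\|^2\Big).$$

By (14), $\Psi_n$ is a quadratic form in $(e_n,r_n,\ell_n)$ whose coefficients converge to those of $\Psi$. As $\|e_n\|\le\|r_n\|$ for large $n$, Lemma 4 yields, for large $n$,

$$E_{n+1}(p)-E_n(p)\le-\lambda_n\delta_n\phi_n-\frac c2s_n^2\big(\|r_n\|^2+\|\ell_n\|^2\big). \tag{17}$$

(a) Here $s_n$ and $c_n$ have finite positive limits, so $\delta_n\to1/\tau>0$. By (17), $E_n(p)$ converges, and $\phi_n$, $\|r_n\|^2$ and $\|\ell_n\|^2$ are summable. So is $G_n\le\phi_{n+1}/(1-\rho_n)$. Since $\beta^2<\beta<1$, (10) gives a constant $C$ with

$$\|d_{n+1}\|^2\le\beta\|d_n\|^2+C\|r_n\|^2 \tag{18}$$

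for large $n$. Thus $d_n\to0$, and both $x_n-y_n$ and $x_n-z_n$ tend to $0$. Consequently $\|x_n-p\|$ converges. By weak lower semicontinuity of $F$, all weak cluster points of $\{x_n\}$ are minimizers, and Lemma 2 applies.

If $F$ is strongly convex, then $\|\bar y_n-p\|^2=O(\phi_n)$. The identity $z_n=\bar y_n+\ell_n+(k+s_n-1)d_n$ then gives $E_n(p)=O(\phi_n+\|\ell_n\|^2+\|d_n\|^2)$. By (17) and (18), for small $\epsilon>0$ the quantity $E_n(p)+\epsilon\|d_n\|^2$ eventually decreases by a fixed factor at each step. It bounds a positive multiple of $\|x_n-p\|^2$.

(b) Here $k=1$, and

$$c_n=\frac{n(n+a)}{(a-1)^2},\qquad\delta_n=\frac{(a-3)n-(a-1)}{(a-1)^2}\ge-\frac12.$$

By (17), $E_{n+1}(p)\le\big(1+1/(2c_{n-1})\big)E_n(p)$ for large $n$, so $E_n(p)$ converges. Hence $\phi_n$ and $G_n$ are $O(n^{-2})$, the sequence $\{z_n\}$ is bounded, and $x_n-\bar y_n=\ell_n\to0$. All weak cluster points of $\{x_n\}$ are therefore minimizers.

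We finish with the argument that Jang and Ryu [18] and Boţ, Fadili and Nguyen [19] used for Nesterov's method. The relation

$$x_{n+1}=x_n+\frac{z_{n+1}-x_n}{1+s_{n+1}}$$

shows that $\{x_n\}$ is bounded. Let $p$ and $p'$ be two of its weak cluster points. Since $E_n(p)-E_n(p')$ converges, so does $\langle z_n,p-p'\rangle$. As $\sum_n1/(1+s_n)=\infty$, the sequence $\langle x_n,p-p'\rangle$ converges as well. This forces $p=p'$. $\square$

We turn to the counterexamples. Let $H=\mathbb C\times\mathbb R$, $V=\{0\}\times\mathbb R$ and $\varphi=\iota_V$. With step size $1$, the step (3) reads

$$Y(W)=\Pi_V(W-\nabla f(W)),\qquad T(W)=Y(W)+\nabla f(W)-\nabla f(Y(W)).$$

The next lemma shows that $T$ can imitate finitely many planar steps with $y_n=0$. The third coordinate separates the points $Y(W)$, so that $f$ can have a different gradient at each of them.

**Lemma 5.** *Let finitely many triples $w_i\in\mathbb C\setminus\{0\}$, $u_i\in\mathbb C$, $\varrho_i>0$ be given. Put $v_i=w_i/|w_i|$ and $h_i=\operatorname{Re}(w_i-u_i)$. Suppose that for all $i$, all $l\ne i$ and all $w$ with $|w-w_i|\le\varrho_i$,*

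$$\langle u_i,w-\tfrac12w_i\rangle>0,\quad|u_i|<\mu|w|,\quad\langle v_i-v_l,w\rangle>0,\quad|h_i-h_l|>\varrho_i. \tag{19}$$

*Then for every $\epsilon_0>0$ there are $\epsilon\in(0,\epsilon_0)$, $\delta>0$ and a strongly convex $C^\infty$ function $f$ with Lipschitz gradient that has the following property. If $W=(w_i+p,\delta(\operatorname{Re}w_i+q))$ with $|p|,|q|\le\varrho_i$, then*

$$Y(W)=\big(0,\delta(h_i+\tfrac12q)\big),\qquad T(W)=\big(u_i+\epsilon p,\ \delta(\operatorname{Re}u_i+\tfrac34q)\big), \tag{20}$$

*and $\|\nabla f(W)-\nabla f(Y(W))\|<\mu\|W-Y(W)\|$.*

**Proof.** Put $W_i=(w_i,\delta\operatorname{Re}w_i)$, $U_i=(u_i,\delta\operatorname{Re}u_i)$ and $Y_i=(0,\delta h_i)$. Let $S(x,\chi)=(\epsilon x,\chi/2)$ and $\|X\|_S^2=\langle X,SX\rangle$. For $M>0$, define

$$\begin{aligned}a_i(X)&=\tfrac12\|Y_i\|^2+\langle W_i-U_i+(Mv_i,0),X-Y_i\rangle,\\\Phi_i(X)&=a_i(X)+\tfrac12\|X-Y_i\|_S^2,\\\Theta_i(X)&=a_i(X)+\langle U_i-Y_i,X-\tfrac12(W_i+Y_i)\rangle+\tfrac12\|X-W_i\|_S^2.\end{aligned}$$

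Let $W=(w,\delta(\operatorname{Re}w_i+q))$ be as in the statement, and let $Y=(0,\delta\chi)$ with $|\chi-h_i|\le\varrho_i/2$. We claim that, among all the functions $\Phi_l$ and $\Theta_l$, the strictly largest one is $\Theta_i$ at $W$ and $\Phi_i$ at $Y$.

As $(\delta,\epsilon)\to0$, we have, uniformly in $W$,

$$\Phi_l(W)\to\langle w_l-u_l+Mv_l,w\rangle,\qquad\Theta_l(W)-\Phi_l(W)\to\langle u_l,w-\tfrac12w_l\rangle.$$

By the first and third conditions in (19), the claim at $W$ holds if we first take $M$ large and then take $\delta$ and $\epsilon$ small. At $Y$ we have exactly

$$\Phi_l(Y)=\delta^2\big(\tfrac12\chi^2-\tfrac14(\chi-h_l)^2\big).$$

By the fourth condition in (19), this is strictly largest for $l=i$. Moreover, $\Theta_l(Y)-\Phi_l(Y)\to-\frac12\langle u_l,w_l\rangle<0$ uniformly. The claim follows.

The maximum of all the $\Phi_l$ and $\Theta_l$ equals $\frac12\|\cdot\|_S^2+\psi$, where $\psi$ is a maximum of affine functions. Smoothing $\psi$ by Lemma 3(ii) gives a strongly convex $C^\infty$ function $f$ with Lipschitz gradient such that

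$$\begin{aligned}\nabla f(W)&=W_i-Y_i+(Mv_i,0)+S(W-W_i),\\\nabla f(Y)&=W_i-U_i+(Mv_i,0)+S(Y-Y_i).\end{aligned}$$

These formulas give (20). As $(\delta,\epsilon)\to0$, the differences $\nabla f(W)-\nabla f(Y)$ and $W-Y$ tend uniformly to $(u_i,0)$ and $(w,0)$. The last assertion thus follows from the second condition in (19). $\square$

**Theorem 2.** *Let Assumption 1(b) hold, let $\mu_*(\alpha,\theta)<\mu<1$, and let $\lambda_1>0$. There are a line $V\subset\mathbb R^3$ and a strongly convex $C^\infty$ function $f$ with Lipschitz gradient such that the following holds for $\varphi=\iota_V$. For a nonempty open set of starting pairs $(x_0,x_1)$, Algorithm 1 keeps $\lambda_n=\lambda_1$, the sequence $\{x_n\}$ approaches a periodic orbit of least period at least $3$, and $F(y_n)\not\to F_*$.*

**Proof.** By rescaling $f$ we may assume that $\lambda_1=1$.

*The cycle.* Choose a root of unity $\zeta$ for which $\sigma$ is slightly less than $t$. By (7) and (8), the numbers in (6) satisfy $\langle u,w\rangle>0$ and $|u|<\mu|w|$. The order $P$ of $\zeta$ is at least $3$. Put

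$$(\hat x_n,\hat w_n,\hat u_n)=\zeta_0\zeta^n(1,w,u),$$

where $|\zeta_0|=1$ is chosen so that the $P$ numbers $\operatorname{Re}(\hat w_n-\hat u_n)$ are distinct. This excludes only finitely many $\zeta_0$.

For small $\varrho>0$, the $P$ triples $(\hat w_n,\hat u_n,\varrho)$ satisfy (19). Call a unit vector $v$ *forbidden* if $\langle\hat w_n/|\hat w_n|-v,w'\rangle\le0$ for some $n$ and some $w'$ with $|w'-\hat w_n|\le\varrho$. The forbidden vectors lie in $P$ arcs of length $O(\varrho)$. Fix $\varrho$ so small that the total length of these arcs is less than $\pi$.

*Stability of the cycle.* Suppose that an orbit of Algorithm 1 has the form $(\hat x_n+p_n,\delta(\operatorname{Re}\hat x_n+q_n))$. As long as (20) applies to the triples of the cycle, each of $p_n$ and $q_n$ obeys a recursion

$$\xi_{n+1}=(1-\alpha_n)\xi_n+\alpha_n\eta\big((1+\theta)\xi_n-\theta\xi_{n-1}\big)+O(|\alpha_n-\alpha|). \tag{21}$$

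Here $\eta=\epsilon$ for $p_n$ and $\eta=3/4$ for $q_n$, and the implied constant is $|u-1|$. The limiting characteristic polynomial is

$$z^2-\big(1-\alpha+\eta(\alpha+\beta)\big)z+\eta\beta.$$

For $0\le\eta<1$ it is positive at $z=\pm1$ and its constant term lies in $[0,1)$. Its roots therefore lie in the open unit disc. So the companion matrices for $\eta=0$ and $\eta=3/4$ are strict contractions in suitable norms, and so are all nearby matrices.

Consequently there are $N\ge2$ and $\epsilon_0>0$ with the following property. For every $\epsilon<\epsilon_0$, a solution of (21) that is small enough at times $N-1$ and $N$ stays below $\varrho/3$ in modulus and tends to $0$. The bound $\varrho/3$ ensures that (20) continues to apply.

*Reaching the cycle.* We build a planar sequence backwards from $x_N=\hat x_N$ and $x_{N-1}=\hat x_{N-1}$. For $n=N-1,\dots,1$, put

$$u_n=\frac{x_{n+1}-(1-\alpha_n)x_n}{\alpha_n},\qquad w_n=R_nv_n,\qquad x_{n-1}=\frac{(1+\theta)x_n-w_n}{\theta}. \tag{22}$$

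We maintain $x_n\neq0$ and $u_n\neq0$. This holds for $n=N-1$, because $|x_N|=|x_{N-1}|=1$. Choose a unit vector $v_n$ in the open half circle $\langle u_n,v\rangle>0$ that is not forbidden, has nonzero real part, and differs from those already chosen. Then take $R_n$ so large that:

- $|u_n|<\mu R_n$;
- $\operatorname{Re}(w_n-u_n)$ differs by more than $\varrho$ from the corresponding numbers of the cycle and of the steps already built;
- $x_{n-1}\neq0$ and, if $n\ge2$, $u_{n-1}\neq0$.

The last requirement can be met because $\alpha_{n-1}u_{n-1}=x_n-(1-\alpha_{n-1})x_{n-1}$ equals $x_n$ if $\alpha_{n-1}=1$ and is unbounded in $R_n$ otherwise.

With small enough radii, these $N-1$ pairs $(w_n,u_n)$ and the $P$ triples of the cycle together satisfy (19). Let $f$, $\delta$ and $\epsilon<\epsilon_0$ be given by Lemma 5. Started from the points $(x_n,\delta\operatorname{Re}x_n)$, $n=0,1$, Algorithm 1 visits $(x_n,\delta\operatorname{Re}x_n)$ for all $n\le N$. By (20), nearby starting pairs stay close to this orbit up to time $N$, and by the stability just proved they then approach the cycle. The last assertion of Lemma 5 keeps $\lambda_n=1$ throughout.

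Finally, (20) shows that $\{y_n\}$ has $P$ distinct cluster points. Since $F$ is strongly convex, $F(y_n)\not\to F_*$. $\square$

For $\theta=1$, eliminating $\alpha$ from (8) gives the parametrization

$$\alpha=\frac{t(2t-1)}{t+1},\qquad\mu_*^2=\frac{2-t}{t(2t-1)^2},\qquad1<t\le\frac{1+\sqrt3}{2}.$$

As $\alpha$ increases from $1/2$ to $1$, the threshold $\mu_*(\alpha,1)$ thus decreases from $1$ to $\mu_0:=(2/\sqrt3-1)^{1/2}$. Some rounded values follow.

| $\alpha$ | 0.6 | 0.7 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|
| $\mu_*(\alpha,1)$ | 0.80 | 0.66 | 0.55 | 0.46 | 0.39 |

Theorems 1 and 2 now give the following statements about the symmetric method.

**Corollary 1.** *Let $\theta=1$ and $\lambda_1>0$.*

*(i) For every constant relaxation parameter $\alpha\in(1/2,1]$, the conclusions of Theorems 1 and 2 of [1] fail for all $\mu$ close enough to $1$, even on strongly convex minimization problems in $\mathbb R^3$.*

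*(ii) Algorithm 1 converges weakly on all problems satisfying Assumption 1(a), for all constant $\alpha\in(1/2,1)$, if and only if $\mu\le\mu_0$.*

*(iii) Let $\alpha_n=n/(n+a)$ with $a\ge3$. If $\mu\le\mu_0$, then $F(y_n)-F_*=O(n^{-2})$ on all those problems. If $\mu>\mu_0$, then $F(y_n)$ need not converge to $F_*$.*

In Theorem 2 the product $\lambda_1L$ may be very large. Rule (4) does not detect this, since it tests only one secant per step. Our last example shows that the method can also fail when $L$ is known and the step size is less than $1/L$.

**Theorem 3.** *Let $13/19<\lambda_1L\le\mu<1$, so that the step size is constant. There are a strongly convex function $f$ on $\mathbb R^4$ with $L$-Lipschitz gradient, a polytope $C$ and a number $\bar\alpha<1$ such that the following holds for $\varphi=\iota_C$. Let $\theta\in[\bar\alpha,1]$, and let $\alpha_n\in(0,1]$ satisfy $\alpha_n\ge\bar\alpha$ for all large $n$. Then, for a nonempty open set of starting pairs, $\{x_n\}$ does not converge and $F(y_n)\not\to F_*$.*

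**Proof.** By rescaling we may assume that $\lambda_1=1$. Choose $L_0\in(13/19,L)$ and put $\kappa=1/L_0-1\in(0,6/13)$.

*The cycle.* The orbit combines a slow rotation with a fast one. Let $P$ be a large multiple of $4$, let $\omega=2\pi/P$, and let $U=\operatorname{diag}(e^{i\omega},i)$ act on $\mathbb C^2$. For $\epsilon\in[0,1/4]$ and $c=\sqrt{1+2\epsilon}$, put

$$\begin{aligned}\hat u_0&=\Big(\frac{2\sqrt3}{1-\cos\omega},\ 3ic\Big),\\\hat e_0&=\big(5\sqrt3\,e^{-11i\omega/30},\ (-2+5i)c\big),\\v_0&=\big(2\sqrt3\,e^{-i\omega/2}-4\sqrt3\,\epsilon\,e^{-i\omega},\ 0\big).\end{aligned}$$

Define $\hat u_n$, $\hat e_n$ and $v_n$ by applying $U^n$, and set

$$\begin{gathered}\hat x_n=\hat u_{n-1},\quad\hat w_n=2\hat x_n-\hat x_{n-1},\quad\hat g_n=\hat w_n-\hat u_n,\quad\hat y_n=\hat u_n-\hat e_n,\\q_n=\hat y_n-\frac{v_n}{L_0},\qquad p_n=\hat w_n-\frac{v_n+\hat e_n}{L_0},\qquad\Delta=\tfrac12\langle\hat e_0,p_0-q_0\rangle.\end{gathered}$$

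Then $\hat g_0=(4\sqrt3\,e^{-i\omega},6c)$ and $p_n-q_n=\hat g_n-\kappa\hat e_n$. The second coordinates of $\hat y_0$ and $q_0$ equal $(2-2i)c$, and that of $p_0$ is $(8-2i+2\kappa-5\kappa i)c$.

We claim that $\epsilon>0$ and $P$ can be chosen so that $\Delta>0$ and all the quantities in the left column below are positive for $0<|j|\le P/2$. The right column gives their limits as $P\to\infty$, for fixed $j$ and $\epsilon=0$. A bracket $[c_0,c_1,c_2,c_3]$ stands for $c_{j\bmod4}$.

| | Quantity | Limit |
|---|---|---|
| I | $\langle\hat g_0-v_0,\hat y_0-\hat y_j\rangle$ | $12j(j+3)+[0,0,24,24]$ |
| II | $\langle v_0,q_0-q_j\rangle$ and $\langle v_0,p_0-p_j\rangle$ | $12j(j+1)$ |
| III | $\Delta+\langle v_0+\hat e_0,q_0-q_j\rangle$ | $24-52\kappa+42j^2+34j-[0,20,28,8]$ |
| IV | $\langle v_0+\hat e_0,p_0-p_j\rangle$ | $42j^2+34j-[0,\,62+29\kappa,\,52+58\kappa,\,29\kappa-10]$ |

To verify the limits, note first that $\Delta$ tends to $\frac12(48-104\kappa)=24-52\kappa>0$. The brackets are the contributions of the second coordinate. The first coordinates of $\hat y_0$, $q_0$ and $p_0$ all equal $2\sqrt3/(1-\cos\omega)+O(1)$. Hence a term $De^{-i\nu\omega/2}$, with $D$ real, in the first coordinate of a left factor contributes

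$$2\sqrt3\,D\,\frac{\cos(\nu\omega/2)-\cos((j+\nu/2)\omega)}{1-\cos\omega}+O(|j|\omega). \tag{23}$$

This tends to $2\sqrt3\,Dj(j+\nu)$, which gives the table.

For $0<|j|\le P/2$, the expression (23) equals

$$2\sqrt3\,D\,\frac{1-\cos j\omega}{1-\cos\omega}+O(|j|),$$

and the fraction is at least $4j^2/\pi^2$. In each row the coefficients $D$ sum to at least $\sqrt3$, and the other terms are bounded. So there is $J$, independent of $\epsilon$ and of large $P$, such that all the quantities are positive for $J<|j|\le P/2$.

It remains to treat $0<|j|\le J$. In row IV the limits at $j=1,-1,-2$ are $14-29\kappa$, $18-29\kappa$ and $48-58\kappa$, which are positive. In row III the smallest limit is $24-52\kappa$, at $j=-1$. By inspection, all the remaining limits are positive, except for zeros in row I at $j=-1,-2,-3$ and in row II at $j=-1$. For $\epsilon>0$, the first coordinate adds $24\epsilon j(j+2)$ to row I and subtracts the same amount from row II, and the brackets are multiplied by $1+2\epsilon$. The four zeros become $24\epsilon$, $48\epsilon$, $72\epsilon$ and $24\epsilon$. Taking first $\epsilon$ small and then $P$ large proves the claim.

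*The problem.* Let $\psi$ be the maximum of the $2P$ affine functions

$$x\mapsto\langle v_n,x-q_n\rangle,\qquad x\mapsto\Delta+\langle v_0,p_0-q_0\rangle+\langle v_n+\hat e_n,x-p_n\rangle.$$

Rows II–IV, the inequality $\Delta>0$ and invariance under $U$ show that the $n$th function of the first kind is strictly the largest at $q_n$, and that the $n$th function of the second kind is strictly the largest at $p_n$. Let $f_0$ be the Moreau envelope of $\psi$ with parameter $L_0$. By Lemma 3(i), $\nabla f_0=v_n$ near $\hat y_n$ and $\nabla f_0=v_n+\hat e_n$ near $\hat w_n$.

Let $C$ be the convex hull of the points $\hat y_n$. By row I, these points are distinct, and $\Pi_C$ is constant and equal to $\hat y_n$ near $\hat y_n+\hat g_n-v_n=\hat w_n-v_n-\hat e_n$. Put $f=f_0+\frac\eta2\|\cdot\|^2$ with $0<\eta\le L-L_0$, and let $T$ be the map $w_n\mapsto u_n$ in (3). There is $\varrho\in(0,1)$ such that, for all small $\eta$ and all $w$ with $\|w-\hat w_n\|\le4\varrho$,

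$$\Pi_C(w-\nabla f(w))=\hat y_n,\qquad T(w)=\hat x_{n+1}+\eta(w-\hat y_n). \tag{24}$$

*The orbit.* Suppose that $\|x_i-\hat x_i\|\le\varrho$ for $i=n-1,n$. If $\theta$ is close enough to $1$, then $\|w_n-\hat w_n\|\le4\varrho$, and (24) gives

$$x_{n+1}-\hat x_{n+1}=(1-\alpha_n)(x_n-\hat x_{n+1})+\alpha_n\eta(w_n-\hat y_n).$$

We can therefore fix $\eta>0$ and $\bar\alpha\in(0,1)$ so that $\|x_{n+1}-\hat x_{n+1}\|\le\varrho$ whenever $\theta,\alpha_n\ge\bar\alpha$.

Choose $N\ge2$ with $\alpha_n\ge\bar\alpha$ for $n\ge N$. Since $C$ and $\nabla f_0$ are bounded, $T-\eta I$ is bounded and continuous. By Brouwer's theorem, $T$ is onto. We may thus run (22) backwards from $(\hat x_{N-1},\hat x_N)$, now taking any $w_n\in T^{-1}(u_n)$. By continuity, an open set of starting pairs satisfies $\|x_i-\hat x_i\|<\varrho$ for $i=N-1,N$.

For these pairs, $\|x_n-\hat x_n\|\le\varrho$ and $y_n=\hat y_n$ for all $n\ge N$. The second coordinate of $\hat x_n$ is $3c\,i^n$, so $\{x_n\}$ does not converge. Since $F$ has a unique minimizer and $y_n$ runs through $P$ distinct points, $F(y_n)\not\to F_*$. $\square$

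**Remark 2.**

(a) The case $\alpha_n=1$ is the usual inertial Tseng method. Theorems 1 and 2 give its exact threshold on problems (2) for every constant inertia $\theta\in(0,1)$.

(b) Theorem 1 uses the convexity of $F$ through (16), and we make no such claim for general inclusions (1). The examples in Theorems 2 and 3 are instances of (1), so they limit any extension of the results of [1].

(c) The rates in Theorem 1 are asymptotic. Their constants depend on the problem, the parameters and the starting points.

## 4. Conclusions

For composite convex minimization with the self-adaptive rule, and for limiting parameters with $\alpha(1+\theta)>1$ and $\alpha\theta<1$, the method of Gibali and Shehu converges on all solvable problems exactly when $\mu\le\mu_*(\alpha,\theta)$. One planar rotation determines both the energy that proves convergence and the cycle that prevents it. For the reflected method, the bound $1/2$ on the relaxation cannot be raised uniformly in $\mu$. For $\mu\le(2/\sqrt3-1)^{1/2}$, every constant relaxation parameter in $(1/2,1)$ is admissible.

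For constant step sizes our result is not exact. The critical value of $\lambda L$ for parameters near $\alpha=\theta=1$ lies between $2/3\approx0.667$ and $13/19\approx0.684$, and its precise value remains open.

## References

1. Gibali, A.; Shehu, Y. A symmetric FBF method for solving monotone inclusions. *Symmetry* **2020**, *12*, 1456.
2. Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **2000**, *38*, 431–446.
3. Yang, J.; Liu, H. Strong convergence result for solving monotone variational inequalities in Hilbert space. *Numer. Algorithms* **2019**, *80*, 741–752.
4. Gibali, A.; Thong, D.V. Tseng type methods for solving inclusion problems and its applications. *Calcolo* **2018**, *55*, 49.
5. Boţ, R.I.; Sedlmayer, M.; Vuong, P.T. A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs. *arXiv* **2020**, arXiv:2003.07886.
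6. Shehu, Y. The sharp step-size constant for one-call reflection splittings on monotone inclusions. *arXiv* **2026**, arXiv:2609.18373.
7. Soe, S.; Tam, M.K.; Vetrivel, V. GRAAL for variational inequalities revisited: Sharp parameter range and adaptive step sizes. *arXiv* **2026**, arXiv:2610.34975.
8. Beck, A.; Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2009**, *2*, 183–202.
9. Monteiro, R.D.C.; Svaiter, B.F. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* **2013**, *23*, 1092–1125.
10. Suh, J.J.; Ma, S. An adaptive and parameter-free Nesterov's accelerated gradient method for convex optimization. *arXiv* **2025**, arXiv:2505.11670.
11. Wang, Z.; Peypouquet, J. Adaptive accelerated gradient method for smooth convex optimization. *arXiv* **2025**, arXiv:2512.20478.
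12. Goujaud, B.; Taylor, A.; Dieuleveut, A. Provable non-accelerations of the heavy-ball method. *arXiv* **2023**, arXiv:2307.11291.
13. Taylor, A.B.; Hendrickx, J.M.; Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* **2017**, *161*, 307–345.
14. Lessard, L.; Recht, B.; Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* **2016**, *26*, 57–95.
15. Attouch, H.; Cabot, A. Convergence rates of inertial forward-backward algorithms. *SIAM J. Optim.* **2018**, *28*, 849–874.
16. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*; Springer: New York, NY, USA, 2011.
17. Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Am. Math. Soc.* **1967**, *73*, 591–597.
18. Jang, U.; Ryu, E.K. Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof. *arXiv* **2025**, arXiv:2510.23513.
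19. Boţ, R.I.; Fadili, J.; Nguyen, D.-K. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. *arXiv* **2025**, arXiv:2510.22715.
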